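# Hardness of Density Estimation for Graphs under Learning with Errors and Its Application to Graph-Level Anomaly Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks whether a distribution over $n$-node graphs can be learned efficiently from example graphs. Under the standard learning with errors (LWE) assumption, we show that it cannot. This holds for stochastic block models with at most $n^\delta$ equiprobable communities, for any fixed $\delta>0$, and for graphons of any fixed smoothness. Polynomially many graphs suffice statistically to learn these models. Yet every polynomial-time learner has worst-case total variation error $1-o(1)$, whether it outputs a sampler or an unnormalized density. Under the same assumption, we construct pairs of such models on which efficient anomaly detection does no better than chance, although a small, nearly perfect detector exists. We also prove an unconditional bound for learnable kernel density estimation. An average of normalized kernels specified by polynomially many learned bits needs $2^{(1-o(1))\binom n2}$ graphs on some block model with polynomially many communities.

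## 1. Introduction

Many datasets are collections of graphs, such as molecules, proteins and social networks. A model of their distribution supports both the generation of new graphs and the detection of unusual ones.

Wang, Sun, Ding and Fan (2025) address this problem with LGKDE, a kernel density estimator whose metric is learned by a graph neural network. They seek a method that is flexible, efficient and provably accurate, and they test it on random graph models that include stochastic block models. Their convergence rate is asymptotic in the number of graphs and does not track the dependence on graph size.

In this paper, we study the question underneath: **can any efficient method learn the distribution of a simple random graph model from independent examples?** Existing theory leaves this open: i) minimax results for graphons ignore running time; ii) computational lower bounds for block models concern a single observed network; and iii) the classical cryptographic lower bounds for distribution learning use ordered coordinates, which unaligned graphs lack.

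Our main contributions are as follows:

- Under LWE, block models with $n^\delta$ communities and smooth graphons cannot be learned in total variation in polynomial time (Theorem 4.2). The learner may use any architecture and any polynomial number of graphs. It may also be told all between-community edge probabilities.
- Under LWE, two such models can be almost disjoint and still computationally indistinguishable. Efficient anomaly detection then fails even with labeled anomalies (Theorem 4.3).
- Unconditionally, an average of normalized kernels with polynomially many learned bits needs nearly as many samples, in the exponent, as there are graphs (Theorem 4.4).

To our knowledge, these give the first superpolynomial gap between the statistical and computational costs of learning block models from many graphs.

## 2. Related Work

### 2.1 Density Estimation on Graphs

Minimax rates for estimating a graphon from one network are known (Gao, Lu and Zhou, 2015; Klopp, Tsybakov and Verzelen, 2017). Recent work treats collections of unaligned networks, for estimation (Sogan and Rebafka, 2026) and for two-sample testing (Dan, 2026).

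The closest computational lower bounds are those of Luo and Gao (2024) and Ding, Hua, Slot and Steurer (2025). They limit the accuracy attainable from one network, for low-degree polynomials or under the low-degree conjecture. They do not exclude an efficient learner that receives polynomially many networks.

### 2.2 Hardness of Distribution Learning

Kearns et al. (1994) distinguished learning a sampler from learning an evaluator, and proved cryptographic hardness results for both. Mossel and Roch (2006) related hidden Markov models to noisy parity. Bruna, Regev, Song and Tang (2021) and Gupte, Vafa and Vaikuntanathan (2022) based the hardness of density estimation for Gaussian mixtures on lattice problems.

Samplers need a different argument from evaluators. A learned sampler seems to offer nothing beyond more samples, which the reduction already has. It must therefore be made to produce something that no training example contains.

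**Bridging Graph Symmetry and Lattices.** We encode linear equations in graph automorphisms, following Cai, Fürer and Immerman (1992). O'Donnell, Wright, Wu and Zhou (2014) used a noisy form of this idea for robust graph isomorphism. Our reductions also borrow Gaussian cloning (Brennan, Bresler and Huleihel, 2018), dual encryption keys (Gentry, Peikert and Vaikuntanathan, 2008), powers-of-two trapdoors (Micciancio and Peikert, 2012) and the partitioning method for signatures (Waters, 2005). The new steps are to let the missing community labels supply a fresh LWE secret for every graph, and to turn any accurate sampler into a forger.

## 3. Methodology

### 3.1 Problem Definition

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Draw independent uniform latent points $U_1,\dots,U_n$, and join nodes $u,v$ independently with probability $W(U_u,U_v)$. Let $P_W$ be the law of the resulting graph. We consider two classes.

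- $\mathcal B_k$ contains the block models with at most $k$ equiprobable communities, that is, the graphons constant on the cells of a regular $k'\times k'$ grid with $k'\le k$.
- $\mathcal C^\alpha$, for an integer $\alpha\ge1$, contains the graphons whose partial derivatives of order at most $\alpha$ are continuous and bounded by $1$.

A learner receives independent graphs $G_1,\dots,G_N\sim P_W$. It is *efficient* if it is a family of randomized circuits of size polynomial in $n$. This includes all polynomial-time algorithms. It describes a law $\hat P$ in one of two ways:

- **Sampler:** a circuit whose output on random bits has law $\hat P$.
- **Evaluator:** a circuit computing a nonnegative function proportional to $G\mapsto\hat P(G)$.

The loss is the total variation distance $\mathrm{TV}(\hat P,P_W)$. At polynomial size and precision, fitted block models and neural graph generators are samplers, and LGKDE is an evaluator.

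A quantity is *negligible* if it is eventually smaller than every inverse polynomial.

**Assumption 3.1 (LWE).** Let $q$ be the least prime that is at least $\lambda^5$. Let $A\in\mathbb Z_q^{2\lambda^2\times\lambda}$ and $x\in\mathbb Z_q^\lambda$ be uniform, and let $\xi\sim N(0,\lambda I)$, all independent. No polynomial-size circuit family distinguishes $(A,Ax+\xi\bmod q)$ from $(A,y)$, with $y$ independent and uniform on $(\mathbb R/q\mathbb Z)^{2\lambda^2}$, with non-negligible advantage.

This is standard LWE with polynomial modulus. A distinguisher would give efficient quantum circuits approximating the shortest vector length of every lattice within a polynomial factor (Regev, 2009; Peikert, Regev and Stephens-Davidowitz, 2017).

### 3.2 Overview of the Construction

The communities, or *blocks*, are connected according to a known template with an action of $\mathbb Z_q^\lambda$. One graph reveals its blocks, but only up to this action. A few within-block edges, called *markers*, indicate noisy coordinates of an unknown vector $s$. The observer therefore sees coordinates of $s+Ax+\text{noise}$, with a new unknown $x$ in each graph.

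Each graph shows only a small random subset of the unknown coordinates. An accurate sampler must produce subsets that never occurred together in training. We show that doing so breaks LWE.

### 3.3 The Hard Graph Models

Fix $\delta>0$ and $\alpha$. Put $\lambda=\lfloor n^{1/C_0}\rfloor$ for a sufficiently large constant $C_0=C_0(\delta,\alpha)$, take $q$ as above, and let $m=\lambda^2$.

Let $A\in\mathbb Z_q^{2m\times\lambda}$ have rows $a_i$. The first $m$ rows are *frequent*. They form a matrix $B$ and have rate $\Lambda_i=\lambda$. The other rows are *rare* and have rate $\Lambda_i=1/\lambda$.

#### 3.3.1 The Template

Compute each $\langle a_i,x\rangle$ by its own chain of $\lambda-1$ gates on shared input wires $x_1,\dots,x_\lambda$. The first gate outputs $a_{i1}x_1+a_{i2}x_2$, and each later gate adds the next term. Every wire $h$ carries a linear form $\ell_h$. Every gate has distinct inputs $h,h'$ and a new output $h''$, with $\ell_{h''}=c\ell_h+c'\ell_{h'}$.

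The template has the following blocks.

1. **Wires.** Each wire $h$ gives a cycle indexed by $\mathbb Z_{3q}$. Position $j$ has color $(h,j\bmod3)$. Write $(h,t)$ for position $3t$.
2. **Gates.** Each gate $g$ gives blocks $(g,t,t')$ for $t,t'\in\mathbb Z_q$, all of color $g$. Block $(g,t,t')$ is adjacent to $(h,t)$, $(h',t')$ and $(h'',ct+c't')$.
3. **Hub.** There is one further block $\star$.

There are $k=O(\lambda^{13})$ blocks. Number the colors $1,\dots,J$. Define a symmetric matrix $Q$ by $Q_{bb'}=1$ for adjacent blocks, $Q_{\star\star}=1$, and $Q_{\star b}=\mathrm{color}(b)/J$ for $b\ne\star$. All other entries are zero.

A vector $x\in\mathbb Z_q^\lambda$ acts on the blocks. It rotates the cycle of $h$ by $3\ell_h(x)$, sends $(g,t,t')$ to $(g,t+\ell_h(x),t'+\ell_{h'}(x))$, and fixes $\star$. This action, written $b\mapsto x\cdot b$, preserves $Q$.

Write $[i,t]$ for the block $(h,t)$ on the last wire of row $i$. Then $x\cdot[i,t]=[i,t+\langle a_i,x\rangle]$.

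#### 3.3.2 The Graphon

Assign the blocks to $k$ equal intervals of $[0,1]$. A node $u$ has block $b_u$ and weight $\varphi_u=\varphi(kU_u\bmod1)$. There are two settings:

- **Block case:** $\varphi\equiv1$ and $\tau=1$.
- **Smooth case:** $\varphi(z)=(4z(1-z))^{\alpha+1}$ and $\tau=k^{-\alpha-1}$.

Let $Z=(n/k)^2$. Let $\chi$ be the law of an $N(0,4\lambda^2)$ variable rounded to the nearest integer and reduced modulo $q$. For $s\in\mathbb Z_q^{2m}$, define

$$
W_{A,s}(U_u,U_v)=
\begin{cases}
1-e^{-\iota_{uv}},\quad \iota_{uv}=\Lambda_i\,\chi(t-s_i)\,\varphi_u\varphi_v/Z, & b_u=b_v=[i,t],\\
\tau Q_{b_ub_v}\varphi_u\varphi_v, & \text{otherwise.}
\end{cases}
$$

An edge inside $[i,t]$ is a *marker* of row $i$ at position $t$. Write $P_{A,s}$ for the graph law. The action permutes the intervals by translations, so

$$
P_{A,s+Ax}=P_{A,s}\qquad\text{for every }x. \tag{1}
$$

For large $n$, the block case lies in $\mathcal B_{n^\delta}$. In the smooth case, $\varphi$ and its first $\alpha$ derivatives vanish at $0$ and $1$. The derivatives of $W_{A,s}$ up to order $\alpha$ are therefore continuous, and they are $O(k^\alpha(\tau+\lambda/Z))=o(1)$. Hence $W_{A,s}\in\mathcal C^\alpha$.

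A *random instance* has $A$ uniform, $s_i=0$ on frequent rows, and independent uniform $s_i$ on rare rows.

## 4. Theoretical Analysis

This section states the results. All proofs are in Appendix A. We first record the standard fact that both classes are statistically easy.

**Proposition 4.1 (Sample Complexity).** Let $0<\varepsilon\le1/2$. Without limits on running time, expected total variation error $\varepsilon$ is attainable from $O(k^2\varepsilon^{-2}\log(n/\varepsilon))$ graphs over $\mathcal B_k$, and from $O_\alpha((n^2/\varepsilon)^{2/\alpha}\varepsilon^{-2})$ graphs over $\mathcal C^\alpha$.

**Theorem 4.2 (Hardness of Graph Density Estimation).** Suppose Assumption 3.1 holds. Draw a random instance in either case, so that $W_{A,s}\in\mathcal B_{n^\delta}$ or $W_{A,s}\in\mathcal C^\alpha$. Give an efficient learner the matrix $A$ and any polynomial number of graphs from $P_{A,s}$. If it outputs

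(a) a sampler, or

(b) an evaluator,

then

$$
\mathbb E\,\mathrm{TV}(\hat P,P_{A,s})\longrightarrow1\qquad(n\to\infty).
$$

For small $\delta$, fewer than $n$ graphs suffice statistically for constant accuracy, while an efficient learner fails with $n^{100}$ graphs. Part (a) concerns learning alone, since sampling is easy once $s$ is known. The theorem also excludes, under LWE, every total variation guarantee of the form $\mathrm{poly}(n)\,N^{-c}$ over these classes for an algorithm running in time $\mathrm{poly}(n,N)$.

The AUROC of a score is the probability that an anomalous graph scores above an independent normal graph, with ties broken at random.

**Theorem 4.3 (Hardness of Anomaly Detection).** Draw a random instance $(A,s)$ in either case, and an independent copy $s'$ of $s$. Let normal graphs follow $P_{A,s}$ and anomalies follow $P_{A,s'}$.

(a) With probability $1-o(1)$, some polynomial-size circuit distinguishes the two laws with error $o(1)$, and so has AUROC $1-o(1)$. In the block case, some polynomial-size evaluator is also within $o(1)$ of $P_{A,s}$.

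(b) Under Assumption 3.1, no efficient test distinguishes polynomially many normal graphs from equally many anomalies with non-negligible advantage, even given $(A,s,s')$. Every score produced by an efficient learner has expected AUROC $1/2+o(1)$, even with labeled examples of both classes.

Part (b) also covers every efficiently computed sample statistic used to evaluate graph generators.

Our last result uses no complexity assumption and allows unlimited training time. A *kernel* assigns to each graph $G$ a probability distribution $K(\cdot\mid G)$ on $n$-node graphs.

**Theorem 4.4 (Sample Complexity of Learnable KDE).** For every $\gamma\in(0,1)$ there are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$. Let $p\ge1$ and $k$ be integers with $n^3\sqrt p\le k\le2^{cn}$, and fix a family $\mathcal K$ of at most $2^p$ kernels. Consider any estimator

$$
\hat P=\sum_{i=1}^N\pi_i\,K(\cdot\mid G_i),\qquad K\in\mathcal K,\quad 0\le\pi_i\le\frac{k^{cn}}N,\quad\sum_i\pi_i=1,
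$$

where $K$ and $\pi$ may depend on the data and on the true model. If $N\le2^{(1-\gamma)\binom n2}$, then $\mathbb E\,\mathrm{TV}(\hat P,P_W)\ge1-\gamma$ for some $W\in\mathcal B_k$.

The theorem applies to LGKDE on unattributed graphs when its learned parameters are stored in $p$ bits. Normalizing each kernel gives $\pi_i=1/N$, and polynomial $p$ allows polynomial $k$. Normalizing the whole sum instead gives unequal weights. The weight restriction is vacuous when $N\le k^{cn}$, so taking $k=\lfloor2^{cn}\rfloor$ still gives a lower bound of $2^{\Omega(n^2)}$ graphs whenever $p=2^{o(n)}$.

## 5. Conclusion

Under LWE, graph density estimation, graph generation and graph-level anomaly detection are intractable on block models and smooth graphons. Kernel estimators with few learned bits face a further, unconditional obstacle. Efficient total variation guarantees therefore need more than $n^\delta$ communities or a fixed degree of smoothness.

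## Appendix A. Theoretical Analysis Details

### A.1 Preliminaries

For a residue $t$, let $|t|$ be its distance to $0$ modulo $q$. Exponents in $\lambda^{O(1)}$ depend on $\alpha$ but not on $C_0$. Thus $C_0$ can be chosen to make each such factor smaller than any prescribed positive power of $n$. Real computations use polynomially many bits, at negligible error.

Put $\bar\varphi=\int_0^1\varphi$ and $\theta=\bar\varphi^2/4$. Let $\Phi_b$ be the sum of $\varphi_u\varphi_v$ over unordered pairs of nodes in block $b$. By Hoeffding's inequality, except with negligible probability, every block has total weight $n\bar\varphi/k\pm n^{2/3}$. In that case

$$
\theta\le\Phi_b/Z\le1\qquad\text{for all }b. \tag{2}
$$

Given the latent points, markers can be generated by giving each pair $e$ inside a block $[i,t]$ an independent $\mathrm{Poisson}(\iota_e)$ number of *hits*. The markers are the pairs that are hit. Under (2), row $i$ receives a Poisson number of hits with mean in $[\theta\Lambda_i,\Lambda_i]$.

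**Lemma A.1 (Simulation).** There is an efficient procedure $\mathrm{Sim}(A,y)$, for $y\in(\mathbb R/q\mathbb Z)^{2m}$, that outputs latent points and a graph. It first draws independent counts $K_i\sim\mathrm{Poisson}(\Lambda_i)$, and it reads $y_i$ only if $K_i>0$. For fixed $A,s,x$ and $y=s+Ax+\xi$ with $\xi\sim N(0,\lambda I)$, the following hold up to negligible error.

(i) The output is a sample from $W_{A,s+Ax}$. In particular, the graph has law $P_{A,s}$.

(ii) A rare row selected using the output and independent randomness is read but has no marker with probability at most $1/\lambda$.

*Proof.* Draw the latent points and all non-marker edges, which do not depend on $s$. Abort if (2) fails or some $K_i>4\lambda$. This has negligible probability.

For each row, draw independent $g_1,\dots,g_{4\lambda}\sim N(0,4\lambda^2)$, with average $\bar g$. Form a list by rounding $y_i+g_l-\bar g$ for $l\le K_i$. Accept each entry $t$ independently with probability $\Phi_{[i,t]}/Z$. For each accepted entry, hit a pair in $[i,t]$ chosen with probability proportional to $\varphi_u\varphi_v$.

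The average $\bar g$ has the same law as $\xi_i$ and is independent of the residuals $g_l-\bar g$. So the variables $\xi_i+g_l-\bar g$ are independent $N(0,4\lambda^2)$. The list entries are therefore independent with law $\chi(\cdot-s_i-\langle a_i,x\rangle)$.

Poisson thinning gives independent hit counts with the intensities of $W_{A,s+Ax}$. Together with (1), this proves (i). Given the latent points, the number of rejected entries of a rare row is independent of all hits and is Poisson with mean at most $1/\lambda$. This proves (ii). ∎

**Lemma A.2 (Decoding).** There is a deterministic polynomial-time procedure $\mathrm{Dec}$ that labels some nodes of a graph by blocks, with the following property. For all $A,s$, a sample $G$ from $W_{A,s}$ and its latent points lie, with probability $1-o(1)$ uniformly, in an event $\mathcal E$ on which (2) holds and:

(i) Every frequent row has a marker. There are at most $2\lambda$ rare markers, and at least $\theta\lambda/2$ rare rows have exactly one. Every marker in $[i,t]$ satisfies $|t-s_i|\le\lambda^2$.

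(ii) On input $G$, or $G$ with one marker deleted, $\mathrm{Dec}$ labels all endpoints of markers of $G$. In the block case it labels all nodes. For some $x$ depending on the input, every labeled node $u$ receives the label $x\cdot b_u$.

*Proof.* Part (i) follows from the Poisson description, Chernoff bounds and the Gaussian tail of $\chi$. By Markov's inequality we may also assume that there are at most $\lambda^4$ markers.

**1. Recovering the partition.** Let $d_u$ be the degree of $u$, and $c_{uv}$ the number of common neighbors of $u\ne v$, both divided by $n$. Let $Q_b$ be row $b$ of $Q$, with sum $r_b\ge1$, and put $\bar Q_b=Q_b/r_b$. Apply Hoeffding's inequality to the non-marker edges. Except with negligible probability, for all $u\neq v$,

$$
d_u=\frac{\tau\bar\varphi}{k}\varphi_ur_{b_u}\pm n^{-1/3},\qquad
c_{uv}=\frac{\tau^2\int\varphi^2}{k}\varphi_u\varphi_v\langle Q_{b_u},Q_{b_v}\rangle\pm n^{-1/3}.
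$$

These estimates hold simultaneously for every set of at most $\lambda^4$ markers.

Keep the nodes with $d_u\ge n^{-1/20}$. A discarded node has weight at most $\zeta=\lambda^{O(1)}n^{-1/20}$. Hence every block has at least three kept nodes, and in the block case all nodes are kept. The expected number of markers with an endpoint of weight at most $\zeta$ is at most $n^2\lambda\zeta/Z=o(1)$. Assume there is none.

For distinct kept nodes,

$$
\frac{c_{uv}}{d_ud_v}=\frac{k\int\varphi^2}{\bar\varphi^2}\langle\bar Q_{b_u},\bar Q_{b_v}\rangle\pm\lambda^{O(1)}n^{-1/5}. \tag{3}
$$

The rows of $Q$ have distinct supports. Indeed, a wire block is determined by its two cycle neighbors, a gate block by its neighbors in three different cycles, and only the hub has full support. So $\|\bar Q_b-\bar Q_{b'}\|_2\ge1/(Jk)$ for $b\ne b'$.

The inner products of $\bar Q_b-\bar Q_{b'}$ with $\bar Q_b$ and with $\bar Q_{b'}$ differ by $\|\bar Q_b-\bar Q_{b'}\|_2^2$. One of them therefore has absolute value at least $(Jk)^{-2}/2$. Thus two kept nodes $u,u'$ share a block exactly when their ratios (3) agree within $n^{-1/10}$ for every other kept $v$. This recovers the partition of the kept nodes.

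**2. Recovering the template.** The number of ordered adjacent pairs between blocks $b,b'$ is $\tau Q_{bb'}(n\bar\varphi/k)^2\pm n^{5/3}$, again by Hoeffding's inequality. Discarding nodes changes it by at most $2n^{39/20}$. Dividing by $\tau(n\bar\varphi/k)^2$ and rounding to a multiple of $1/J$ recovers $Q$ up to a permutation. The diagonal identifies the hub. The hub's row identifies the colors, and the colors orient every cycle.

**3. Choosing coordinates.** In each input cycle $h$, choose any block of color $(h,0)$ as the origin. These blocks are $(h,-\ell_h(x))$ for some $x$. Process the gates in order. A unique block of the gate is adjacent to both input origins; take its output neighbor as the next origin. By induction, every wire $h$ has origin $(h,-\ell_h(x))$.

Label each cycle starting from its origin, and label gate blocks by their input neighbors. Block $b$ then receives the label $x\cdot b$. On an input where any step fails, $\mathrm{Dec}$ labels nothing. ∎

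We say that a decoder *reports* an edge as a marker in $[i,t]$ if it gives both endpoints that label.

**Lemma A.3 (Trapdoor).** All but a negligible fraction of matrices $B$ have the following properties.

(i) For uniform $z\in\{0,1\}^m$, the vector $z^\top B$ takes every value in $\mathbb Z_q^\lambda$ and is negligibly close to uniform.

(ii) There is a polynomial-size circuit $\mathrm{Dec}^*$, depending on $A$, such that the following holds whenever $s$ vanishes on the frequent rows. On $\mathcal E$, given $G$ or $G$ with one rare marker deleted, $\mathrm{Dec}^*$ returns the true block of every node labeled by $\mathrm{Dec}$.

*Proof.* This is the leftover hash argument. Distinct nonzero binary vectors are linearly independent modulo $q$. So the number of nonzero $z$ with $z^\top B=a$ has mean $\mu=(2^m-1)q^{-\lambda}$ and variance at most $\mu$. By Chebyshev's inequality, all these counts are $(1\pm2^{-\lambda})\mu$, except with probability $q^\lambda4^\lambda/\mu$. This is negligible because $m=\lambda^2$, proving (i).

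For each coordinate $l$ and each $0\le j\le\log_2q$, store a binary $z$ for which $z^\top B$ is $2^j$ times the $l$-th unit vector. One reported marker per frequent row gives $Bx$ with error at most $\lambda^2$ in each entry. The stored vectors then give every $2^jx_l$ with error at most $\lambda^4$.

For each nonzero residue $d$, some such $j$ has $|2^jd|\ge q/4>2\lambda^4$. So $x_l$ is determined, and it can be found by trying all $q$ values. Applying $-x$ to the labels proves (ii). ∎

### A.2 Proof of Proposition 4.1 (Sample Complexity)

Coupling the latent points and edges gives $\mathrm{TV}(P_W,P_{W'})\le\binom n2\|W-W'\|_\infty$. In the supremum norm, $\mathcal B_k$ has $\zeta$-nets of log-size $O(k^2\log(1/\zeta))$. The class $\mathcal C^\alpha$ has $\zeta$-nets of log-size $O_\alpha(\zeta^{-2/\alpha})$ (Kolmogorov and Tikhomirov, 1959).

Among $M$ candidate laws, the minimum distance estimator has expected error at most three times that of the best candidate, plus $O(\sqrt{\log(2M)/N})$ (Devroye and Lugosi, 2001, Chapter 6). Take $\zeta=\varepsilon/(3n^2)$. ∎

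### A.3 Proof of Theorem 4.2 (Hardness of Graph Density Estimation)

Write $P=P_{A,s}$. Let $P'(G)$ be the probability that the sampled graph is $G$ and $\mathcal E$ holds. Define

$$
\nu(G)=\min\{\hat P(G),P'(G)\},\qquad\|\nu\|=\sum_G\nu(G).
$$

Since $\|\nu\|\ge1-\mathrm{TV}(\hat P,P)-o(1)$, it suffices to prove that $\mathbb E\|\nu\|^2\to0$.

For any graph $G$, let $R(G)$ be the set of rare markers reported by $\mathrm{Dec}$. Replace it by the empty set if it has more than $2\lambda$ elements. Let $S(G)$ be the set of rows reported for $R(G)$.

#### A.3.1 Samplers

Choose a constant integer $w$ such that $N\le\lambda^{w-1}$ for large $n$.

**1. A planted relation.** Draw a uniform set $T$ of $w$ rare rows, a uniform $B$, and a uniform $z\in\{0,1\}^m$. Draw the rare rows uniformly subject to

$$
\sum_{i\in T}a_i=z^\top B. \tag{4}
$$

By Lemma A.3(i), $(A,T)$ is negligibly close to an independent uniform pair. Moreover, for any one $i\in T$, the rows other than $a_i$ are exactly uniform given $(T,z)$.

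Draw $s$ as in a random instance and run the learner. Run its sampler up to $\lambda^w$ times, stopping at the first graph $G$ with $T\subseteq S(G)$. Take one reported marker position $t_i$ from each row of $T$ and each frequent row, and output

$$
g=\sum_{i\in T}t_i-\sum_{j\le m}z_jt_j .
$$

The experiment *succeeds* if $g$ is defined and $|g-\sum_{i\in T}s_i|\le2\lambda^4$. It is efficient because $w$ is constant.

**2. Accuracy implies success.** If $\nu(G)>0$, then $G$ arises from some outcome in $\mathcal E$. Lemma A.2 gives $t_i=s_i+\langle a_i,x\rangle\pm\lambda^2$ for a common $x$. By (4), the terms involving $x$ cancel in $g$, and the remaining error is at most $(m+w)\lambda^2\le2\lambda^4$.

So the experiment succeeds whenever it stops at a graph with $\nu(G)>0$. That event does not involve $z$. Up to negligible error, we may therefore compute its probability with $T$ independent of $(A,s,\hat P)$. Put

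$$
\beta(T)=\nu\{G:T\subseteq S(G)\},\qquad\hat\beta(T)=\hat P\{G:T\subseteq S(G)\}.
$$

For large $n$,

$$
\beta(T)\le\lambda^{-w},\qquad
\mathbb E_T\beta\ge\|\nu\|\Big(\frac\theta{4\lambda}\Big)^w,\qquad
\mathbb E_T\hat\beta\le\Big(\frac2\lambda\Big)^w.
$$

The first bound holds because reported rows are correct on $\mathcal E$, and under (2) rare rows are hit independently with probability at most $1/\lambda$. The second uses $|S(G)|\ge\theta\lambda/2$ on the support of $\nu$. The third uses $|S(G)|\le2\lambda$.

Since $1-(1-b)^K\ge Kb/(1+Kb)$ for $b\in[0,1]$, the probability of stopping in the support of $\nu$ is at least

$$
\mathbb E_T\frac{\beta}{\hat\beta+\lambda^{-w}}
\ge\lambda^w\,\mathbb E_T\frac{\beta^2}{\hat\beta+\lambda^{-w}}
\ge\frac{\lambda^w(\mathbb E_T\beta)^2}{\mathbb E_T\hat\beta+\lambda^{-w}}
\ge\frac{(\theta/4)^{2w}}{2^w+1}\|\nu\|^2. \tag{5}
$$

The middle step is the Cauchy–Schwarz inequality.

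**3. Success is unlikely under LWE.** By Lemma A.1, we may generate the $j$-th training graph as $\mathrm{Sim}(A,s+Ax_j+\xi_j)$, with independent uniform $x_j$ and Gaussian $\xi_j$. Draw all the Poisson counts in advance. Declare failure if some call reads every row of $T$. This changes the success probability by at most $N\lambda^{-w}\le1/\lambda$.

Now replace the inputs $s+Ax_j+\xi_j$ by independent uniform vectors, one at a time. We claim that each replacement changes the success probability negligibly.

Given an LWE challenge $(A',y)$, draw $T,z,s$ and the counts. Unless failure has been declared, choose a row $i\in T$ that call $j$ does not read. Let $A$ agree with $A'$ outside row $i$, and define $a_i$ by (4). Given $T$, $z$ and the counts, this matrix has exactly the planted distribution.

Use $s+y$ in call $j$, uniform vectors in earlier calls, and real inputs in later calls. Complete the experiment and report whether it succeeds, which can be checked because $s$ is known. Call $j$ never reads the altered row. The two LWE cases therefore give exactly the two adjacent hybrids, and the claim follows from Assumption 3.1.

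In the last hybrid, $g$ is independent of $s$, so success has probability at most $(4\lambda^4+1)/q$. The original success probability is thus $O(1/\lambda)$. By (5), $\mathbb E\|\nu\|^2=O(1/\lambda)$. ∎

#### A.3.2 Evaluators

**1. The distinguisher.** Given a challenge $(A,y)$, draw $s$, generate training graphs from $P_{A,s}$, and run the learner. Independently compute $G=\mathrm{Sim}(A,s+y)$, retaining its latent blocks and counts.

Choose a non-edge $e$ of $G$ with probability proportional to

$$
\hat P(G+e)\,\mathbf 1\{e\in R(G+e)\},
$$

and reject if all these values vanish. This takes at most $n^2$ evaluations and needs no normalizing constant. Accept if $e$ lies inside a latent block $[i,t]$, row $i$ was not read, and $|t-s_i-y_i|\le2\lambda^2$.

If $y$ is uniform, its unread coordinates are independent of everything computed before the last test. The acceptance probability is then at most $4\lambda^2/q$.

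**2. The LWE case.** Let $y=Ax+\xi$, and assume that $B$ satisfies Lemma A.3. Up to negligible error, applying $-x$ to the latent blocks gives a sample from $W_{A,s}$, independent of the learner's output given $(A,s)$.

Let $C(G)$ be the set of pairs that $\mathrm{Dec}^*(G)$ places inside a block $[i,t]$ such that $i$ is rare, has no reported marker, and satisfies $|t-s_i|\le\lambda^2$. Put

$$
\beta(G)=\sum_{e\in C(G)}\nu(G+e)\mathbf 1\{e\in R(G+e)\},\qquad
\hat\beta(G)=\sum_{e\notin G}\hat P(G+e)\mathbf 1\{e\in R(G+e)\}.
$$

Three bounds hold.

- $\sum_G\hat\beta(G)\le2\lambda$, because $|R(G')|\le2\lambda$ for every $G'$.
- $\sum_G\beta(G)\ge\theta\lambda\|\nu\|/2$. If $\nu(G')>0$, then $G'$ has at least $\theta\lambda/2$ rare markers that are alone in their rows. By Lemmas A.2 and A.3, each such marker $e$ lies in $R(G')\cap C(G'-e)$.
- $\beta(G)\le2\lambda P(G)$. On $\mathcal E$, reported rare markers are true rare markers. Given the latent points, adding a marker $e$ multiplies the probability of the graph by $\exp(\iota_e)-1\le2\iota_e$. Under (2), the intensities of all rare pairs sum to at most $\lambda$.

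With the convention $0/0=0$, the Cauchy–Schwarz inequality gives

$$
\Pr[e\in C(G)]\ge\sum_GP(G)\frac{\beta(G)}{\hat\beta(G)}
\ge\frac1{2\lambda}\cdot\frac{\big(\sum_G\beta(G)\big)^2}{\sum_G\hat\beta(G)}
\ge\frac{\theta^2}{16}\|\nu\|^2 .
$$

On $\mathcal E$, a pair in $C(G)$ lies in a simulator block $[i,t]$ whose row has no marker and which satisfies $|t-s_i-\langle a_i,x\rangle|\le\lambda^2$. By Lemma A.1(ii), the selected row is read but has no marker with probability $o(1)$. Also $\max_i|\xi_i|\le\lambda^2$ except with negligible probability.

The acceptance probability is therefore at least $\theta^2\,\mathbb E\|\nu\|^2/16-o(1)$. Assumption 3.1 forces $\mathbb E\|\nu\|^2\to0$. ∎

### A.4 Proof of Theorem 4.3 (Hardness of Anomaly Detection)

(a) Assume that $B$ satisfies Lemma A.3. Flag a graph if $\mathrm{Dec}^*$ reports a rare marker in $[i,t]$ with $|t-s_i|>\lambda^2$. A normal graph is not flagged on $\mathcal E$.

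With probability $1-o(1)$, an anomaly has a reported rare marker. Its position is independent of $s$, so it is within $\lambda^2$ of $s_i$ with probability $O(\lambda^2/q)$. By Markov's inequality, both error probabilities are $o(1)$ for a $1-o(1)$ fraction of instances.

In the block case, let $f(G)$ be the joint probability of the graph $G$ and the block assignment $\mathrm{Dec}^*(G)$, or zero if that assignment is incomplete. This is an explicit product, and $f\le P_{A,s}$ pointwise. Its total mass is the probability that $\mathrm{Dec}^*$ is correct, which is $1-o(1)$. So $f$ gives the required evaluator.

(b) By Lemma A.1, normal graphs can be generated as $\mathrm{Sim}(A,s+Ax_j+\xi_j)$. Under Assumption 3.1, the inputs can be replaced one at a time by uniform vectors, even when $(A,s,s')$ is revealed. The same replacement applied to anomalies leads to the same distribution. This proves indistinguishability.

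A test that knows $(A,s,s')$ can generate labeled training data and a normal comparison graph by itself. Replacing the anomalous test graph by a normal one therefore changes the expected AUROC negligibly. After the replacement, the AUROC is $1/2$ by symmetry. ∎

### A.5 Proof of Theorem 4.4 (Sample Complexity of Learnable KDE)

Let $D=\binom n2$ and view graphs as vectors in $\{\pm1\}^D$. Put $\eta=\gamma/4$. Choose $\rho\in(0,1/2)$ with binary entropy at most $\gamma/4$, and let $r=\eta\rho n/16$. We take $c\le\eta\rho/48$ and reduce it at the end. All $o(1)$ terms are uniform in $p,k,N$ and the estimator.

Let $H$ be a symmetric $k\times k$ matrix of independent uniform signs. Let $W\in\mathcal B_k$ have edge probabilities $(1+\eta H_{ab})/2$. Suppose for contradiction that the risk, averaged over $H$, is below $1-\gamma$.

Write $\phi_i:[n]\to[k]$ for the block assignment of $G_i$. The *footprint* of an assignment $\psi$ is the set of pairs $\{\psi(u),\psi(v)\}$ with $u<v$. Let $H_\psi=(H_{\psi(u)\psi(v)})_{u<v}$.

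**1. Near-copies carry little mass.** Let $\mathcal N(G)$ be the set of graphs within Hamming distance $\rho D$ of some relabeling of $G$. Then $|\mathcal N(G)|\le n!\,2^{\gamma D/4}$. Every graph has probability at most $((1+\eta)/2)^D$, so

$$
P_W\Big(\bigcup_{i\le N}\mathcal N(G_i)\Big)\le n!\,2^{-\gamma D/3}=o(1). \tag{6}
$$

**2. Accuracy produces many good draws.** Condition on $H$, the data, their assignments and $(K,\pi)$. A *draw* consists of an index $I\sim\pi$, a graph $G'\sim K(\cdot\mid G_I)$, and a fresh graph from $P_W$ with its assignment $\psi$. Couple them so that the two graphs agree with probability $1-\mathrm{TV}(\hat P,P_W)$. Call the draw *good* if:

(i) $\psi$ is injective and $\phi_I$ takes at least $n-r$ values;

(ii) $G'\notin\mathcal N(G_I)$;

(iii) $\langle G',H_\psi\rangle\ge\eta(1-\rho/4)D$.

A uniform assignment takes fewer than $n-r$ values with probability at most $2^n(n/k)^r\le2^nk^{-2r/3}$. Hence (i) fails with overall probability at most $n^2/k+k^{cn}2^nk^{-2r/3}=o(1)$. The fresh graph violates (ii) or (iii) with probability $o(1)$, by (6) and Hoeffding's inequality. So a draw is good with probability at least $\gamma-o(1)$.

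Make $p$ conditionally independent draws $(I_j,G'_j,\psi_j)$. Call draw $j$ *isolated* if the footprint of $\psi_j$ avoids those of $\psi_{j'}$ and $\phi_{I_{j'}}$ for every $j'\ne j$. The assignment $\psi_j$ is uniform and independent of the other draws, so isolation fails with probability at most $4pD^2/k^2\le n^{-2}$. Consequently, with probability at least $\gamma/3$, at least $\gamma p/2$ draws are good and isolated.

Let $\mathcal A$ be the event that there exist a set $M\subseteq[p]$ with $|M|\ge\gamma p/2$ and assignments $(\psi_j)_{j\in M}$ such that:

- conditions (i)–(iii) hold for each $j\in M$;
- the footprints of these assignments are pairwise disjoint;
- the footprint of each $\psi_j$ avoids that of $\phi_{I_{j'}}$ for every $j'\in[p]\setminus\{j\}$.

Then $\Pr(\mathcal A)\ge\gamma/3$. This event depends only on $H$, the data with their assignments, and $(I_j,G'_j)_{j\le p}$.

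**3. A fixed kernel rarely does so.** For $K\in\mathcal K$, let $\Pr_K$ denote the experiment with independent uniform indices $I_j$ and with $G'_j\sim K(\cdot\mid G_{I_j})$. The bound on the weights gives

$$
\Pr(\mathcal A)\le k^{cnp}\sum_{K\in\mathcal K}\Pr\nolimits_K(\mathcal A).
$$

Under $\Pr_K$, condition only on $(I_j,\phi_{I_j},G_{I_j},G'_j)_{j\le p}$. The likelihood factorizes, so the entries of $H$ remain independent. An unobserved entry has mean zero. An entry observed once has mean $\eta$ times the observed sign.

Fix $M$ and assignments satisfying (i), (ii) and the disjointness conditions. For $j\in M$, the entries of $H_{\psi_j}$ are observed only through $G_{I_j}$. At most $r$ blocks are used repeatedly by $\phi_{I_j}$, and they account for at most $rn$ of these entries.

The blocks used exactly once define a partial matching between the nodes of $G'_j$ and those of $G_{I_j}$. Extend it to a permutation. By (ii), the two graphs agree on fewer than $(1-\rho)D$ pairs under this permutation. Hence the conditional mean of $\langle G'_j,H_{\psi_j}\rangle$ is at most

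$$
\eta(1-\rho)D+rn\le\eta(1-3\rho/4)D .
$$

By Hoeffding's inequality, (iii) has conditional probability at most $\exp(-\eta^2\rho^2D/8)$. These events are independent over $j\in M$, because the footprints are disjoint.

There are at most $2^p$ kernels, $2^p$ sets $M$ and $k^{np}$ families of assignments. Since $k\le2^{cn}$,

$$
\Pr(\mathcal A)\le\Big(4\cdot2^{2cn^2}\exp(-\gamma\eta^2\rho^2D/16)\Big)^p .
$$

For $c$ small enough in terms of $\gamma$, this is $o(1)$, contradicting $\Pr(\mathcal A)\ge\gamma/3$. ∎

## Discussion of Limitations and Future Work

**Assumptions and Scope.** Theorems 4.2 and 4.3(b) depend on LWE. All hard models are constructed, so the results do not say that any benchmark dataset is hard. The proofs of Theorems 4.2(b) and 4.3(b) apply even when the parameters are known. They show that a good evaluator or detector is hard to find, whereas Theorem 4.2(a) isolates the difficulty caused by unknown parameters.

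**Other Models and Losses.** The LWE construction uses very small within-community edge probabilities, to which total variation is sensitive. We do not prove hardness for weaker losses such as cut distance. It remains open whether sampler hardness persists for graphs of bounded degree, or for balanced block models with all edge probabilities bounded away from zero and one.
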